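\documentclass[11pt,journal,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\ABC}{\mathrm{ABC}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\PPP}{\operatorname{PPP}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
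\newcommand{\one}{\mathbf 1}

\title{Likelihood-Free Sampling by Signed Rejection:\\
The Simulator Cost of Independent Posterior Samples over H\"older Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box simulator returns nonnegative unbiased estimates of a likelihood.
We ask how many calls are needed to produce $N$ samples whose joint law is close in total variation to that of $N$ independent posterior draws.
The parameter ranges over a cube of fixed dimension $d$, the likelihood is $s$-H\"older and bounded away from zero, the estimates have bounded $q$th moments, and $N\to\infty$.
Samplers may be adaptive and must be accurate uniformly over this class.
If $d/(2s)+1/(q-1)<1$, then at every model with continuous variance the optimal number of calls per sample is exactly the posterior mean of the relative variance of the estimate.
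This number can be smaller than one.
We attain it by reusing simulations in a form of rejection sampling that allows negative acceptance probabilities.
If the inequality fails and $q<\infty$, the minimax number of calls is of order $N^\gamma$, up to a factor $\sqrt{\log N}$, where $\gamma=q/(2q-2)+\min\{d/(4s),1/2\}$.
In particular, bounded variance does not guarantee linear cost.
For weights in $[0,1]$ that put mass near both endpoints, as in approximate Bayesian computation, ordinary rejection is asymptotically optimal when $s\le d/2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In many Bayesian problems the likelihood can be reached only through a stochastic simulator, and simulator calls dominate the cost of inference.
Approximate Bayesian computation (ABC) \cite{beaumont} and pseudo-marginal inference \cite{andrieu} are the standard examples.
In both, the target has the form
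\begin{equation}
 \pi(x)=\frac{\pi_0(x)L(x)}{\cZ},\qquad
 L(x)=\E_{\xi\mid x}[\psi(x,\xi)],\qquad \psi\ge0,
 \label{eq:posterior}
\end{equation}
where $\pi_0$ is the prior and one call at $x$ yields one realization of the weight $\psi(x,\xi)$.
Our subject is the smallest number of calls from which any method can produce $N$ independent, unweighted draws from $\pi$.

The question is prompted by Ren, He, and Ouyang \cite{ren}.
They generate one bank of $M$ simulations from a fixed proposal and reuse it to drive $N$ Schr\"odinger--F\"ollmer trajectories.
This saves many calls, but they point out that the outputs become dependent through the bank.
They also find that the variance-optimal proposal changes with the state and the time, so that no fixed proposal stands out.
Their exact diffusion ends on one of the $M$ stored parameters, and repeated values therefore rule out joint independence unless $M/N^2\to\infty$ (Section~\ref{sec:resampling}).
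This leaves open how far reuse can go without losing independence, and which proposal should be used.

We show that, for smooth likelihoods and sufficiently light-tailed weights, both questions are answered by
\begin{equation}
 \cC=\int v(x)\,\pi(x)\dd x,\qquad
 v(x)=\frac{\operatorname{Var}_{\xi\mid x}[\psi(x,\xi)]}{L(x)^2}.
 \label{eq:cost}
\end{equation}
Asymptotically, $\cC N$ calls are necessary and sufficient, and the bank can be drawn from a proposal that is essentially proportional to $\pi v$.
Sampling from a fitted surrogate adds the noise of the fit to the noise of the draws.
Our sampler instead lets the simulator noise supply part of the randomness that independent draws must have, and adds only the remainder.

The efficiency of likelihood-free methods has mostly been studied within particular families of algorithms.
Proposals for ABC and noisy importance sampling were optimized in \cite{fearnhead,alsing,forrow,llorente}, with effective sample size or estimation variance as the criterion.
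Doucet et al.\ \cite{doucet} optimized the noise level of pseudo-marginal chains, and Wang and Zhang \cite{wang} gave total variation bounds for one output of a Monte Carlo Schr\"odinger--F\"ollmer sampler.
For a single output, lower bounds are known for approximate rejection sampling \cite{block} and for log-concave sampling with stochastic oracles \cite{chen}; in both settings the tails of the weights or of the noise matter.
Mendo \cite{mendo} proved a Cram\'er--Rao bound for Bernoulli factories \cite{keane}.
These works do not determine the optimal cost of $N$ jointly independent posterior draws.

The closest theory is the comparison of statistical experiments \cite{lecam}, together with the related problem of sample amplification \cite{axelrod}.
Local asymptotic theory suggests that one kind of data converts into another at a ratio of Fisher informations, and \eqref{eq:cost} is such a ratio, optimized over the design.
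Regression and density estimation in one dimension are asymptotically equivalent to Gaussian experiments above smoothness $1/2$ \cite{brownlow,nussbaum,grama}, and equivalence fails at $1/2$ \cite{brownzhang}.
For multivariate Gaussian regression the corresponding threshold is $d/2$ \cite{reiss}.
These regression results concern a specified noise family and a nonadaptive design.
Here the noise law is unknown and may change arbitrarily with $x$, and the design may be adaptive.
We find that the Fisher-information prediction can then be wrong, by a constant factor or by a power of $N$, and we locate the boundary.

We fix the dimension $d$, use coordinates in which the prior is uniform on a cube, and let $N\to\infty$.
The likelihood is $s$-H\"older and bounded below, and the weights have bounded $q$th moments.
Samplers treat the simulator as a black box and must be accurate uniformly over the class.
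The results are the following.
\begin{itemize}
 \item \textbf{Signed rejection.}
 We turn bounded unbiased estimates of a vector of means, with unknown noise law, into independent Poisson counts with those means.
 Theorem~\ref{thm:signed} gives an exponential error bound when the estimation noise stays below the Poisson noise by a fixed margin.

 \item \textbf{The exact cost per sample.}
 If $d/(2s)+1/(q-1)<1$, one sampler attains the rate $\cC$ at every model with continuous weight variance, and no adaptive sampler has a smaller rate at any such model (Theorem~\ref{thm:exact}).
 With a budget of $RN$ calls, $R<\cC$, the worst-case error tends to one.

 \item \textbf{The exponent for heavier tails.}
 If $q<\infty$ and $d/(2s)+1/(q-1)\ge1$, Theorem~\ref{thm:exponent} determines the minimax cost up to a factor of order $\sqrt{\log N}$.
 The cost is superlinear when the inequality is strict, and in particular whenever $q\le2$.

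 \item \textbf{A dichotomy for ABC.}
 Consider weights in $[0,1]$ with continuous variance and with mass near both endpoints.
 The optimal rate is $\cC\le\cZ^{-1}-1$ if $s>d/2$, and it is the rejection rate $\cZ^{-1}$ if $s\le d/2$ (Theorem~\ref{thm:abc}).
 Here the bounds on $L$ are needed only locally, which accommodates Gaussian priors on $\R^d$.
\end{itemize}

The unbiasedness identity behind our construction is that of the Poisson estimator \cite{beskos}, whose possible negativity is a known obstacle \cite{jacob}.
Our new step is to apply the identity to an entire generating function and to prove, by the saddle-point method, that the resulting signed law is nearly positive.
The lower bounds use Assouad's hypercube of perturbations \cite{tsybakov}.

Section~\ref{sec:problem} defines the model, Section~\ref{sec:methods} constructs the sampler, and Section~\ref{sec:theory} states the theorems.
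Section~\ref{sec:examples} works out examples in closed form, and Section~\ref{sec:conclusion} discusses what remains open.
The upper and lower bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Problem setting}
\label{sec:problem}

Let $\Theta=(0,1)^d$ carry the uniform prior.
Another prior density on $\Theta$ can be absorbed by replacing $\psi$ with $\pi_0\psi$, which changes neither $\pi$ nor $v$.
A \emph{model} is a Markov kernel $P=(P_x)_{x\in\Theta}$, where $P_x$ is the law of the weight at $x$.
Write $L(x)$ and $\sigma^2(x)$ for the mean and variance of $P_x$, so that
\[
 \cZ=\int_\Theta L,\qquad \pi=\frac L\cZ,\qquad
 \cC(P)=\frac1\cZ\int_\Theta\frac{\sigma^2}{L}.
\]

For $s>0$, put $s_0=\lceil s\rceil-1$.
The norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $s_0$ and the $(s-s_0)$-H\"older seminorms of those of order $s_0$.
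For $q\in(1,\infty]$ and $A>1$, let $\cM(s,q,A)$ consist of the models with
\begin{equation}
 \inf_\Theta L>A^{-1},\qquad \|L\|_{C^s(\Theta)}<A,\qquad
 \sup_{x\in\Theta}\|\psi\|_{L^q(P_x)}<A.
 \label{eq:class}
\end{equation}
Only the mean of $P_x$ is required to be smooth.
We read $1/(q-1)$ as zero when $q=\infty$.

For ABC we allow $L$ to degenerate at the boundary.
Let $\Theta_k=[1/k,1-1/k]^d$, and fix numbers $A_k\ge1$ for $k\ge3$.
The class $\cM_{\ABC}(s)$ consists of the models with weights in $[0,1]$ and
\begin{equation}
 \sup_{k\ge3}A_k^{-1}
 \max\Bigl\{\|L\|_{C^s(\Theta_k)},\ \sup_{\Theta_k}L^{-1}\Bigr\}<1.
 \label{eq:abcclass}
\end{equation}
An ABC model on $\R^d$ with a standard Gaussian prior and a smooth positive likelihood belongs to such a class after the probability integral transform.
In both classes, $\cZ$ is bounded below by a known positive constant.

A \emph{sampler} knows $N$ and the class.
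It chooses each $x_i\in\Theta$ as a measurable function of a private seed and the earlier responses, and receives a weight $\psi_i$ with conditional law $P_{x_i}$.
After an almost surely finite number $\tau_N$ of calls, it returns $X_1,\ldots,X_N$.
The outputs need not be among the queried points, and computation between calls is free.
The sampler cannot set the simulator's random inputs, so common random numbers and quasi-Monte Carlo inputs lie outside this model.
The error is
\begin{equation}
 e_N(P)=\TV\bigl(\operatorname{Law}_P(X_1,\ldots,X_N),\ \pi^{\otimes N}\bigr),
 \label{eq:error}
\end{equation}
where the law includes the randomness of the simulator.
Thus $e_N$ bounds the change in the probability of any event when independent posterior draws are replaced by the outputs.

A sequence of samplers is \emph{valid} on a class if $\sup_Pe_N(P)\to0$ over that class.
Uniformity excludes samplers that have one particular posterior built in.
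The \emph{rate} at $P$ is
\[
 \mathcal R(P)=\inf\{R>0:\ \Prob_P(\tau_N>RN)\to0\}.
\]
For $\delta\in(0,1)$, let $M_N^*(\delta)$ be the least $M$ such that some sampler always makes at most $M$ calls and has error at most $\delta$ throughout $\cM(s,q,A)$.

\section{Signed rejection methods}
\label{sec:methods}

It suffices to approximate $\PPP(\Lambda L)$, the Poisson point process on $\Theta$ with intensity $\Lambda L$.
Given that this process has at least $N$ points, $N$ of them drawn uniformly without replacement have law $\pi^{\otimes N}$.
We first generate Poisson counts and then place the points.

\subsection{Rejection with signed acceptance probabilities}
\label{sec:signed}

If candidates are accepted independently with probabilities $y_1,\ldots,y_m$, the number accepted has generating function $\prod_i\{1+y_i(z-1)\}$.
The constraint $0\le y_i\le1$ is what ties the cost of rejection to the range of the weights.
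We drop this constraint and also let the $y_i$ be vectors.

The inputs are $\lambda^0\in\R^r$, $\mu>0$, and independent copies of a random vector $Y\in\R^r$.
Draw $m\sim\Poi(\mu)$ and $Y_1,\ldots,Y_m$, and expand
\begin{equation}
 G(z)=e^{\langle\lambda^0,z-\one\rangle}
 \prod_{i=1}^m\bigl(1+\langle Y_i,z-\one\rangle\bigr)
 =\sum_{k\in\mathbb N_0^r}\nu(k)z^k,\qquad z\in\mathbb C^r.
 \label{eq:G}
\end{equation}
Here $\langle y,z\rangle=\sum_ly_lz_l$, $\one=(1,\ldots,1)$, and $z^k=\prod_lz_l^{k_l}$.
Since $G$ is entire and $G(\one)=1$, the real numbers $\nu(k)$ are absolutely summable and sum to one.
\emph{Signed rejection} returns the vector $k$ with probability
\[
 \widetilde\nu(k)=\frac{\nu(k)_+}{\sum_{k'}\nu(k')_+}.
\]

Averaging \eqref{eq:G} over $m$ and the $Y_i$ gives
\begin{equation}
 \E G(z)=e^{\langle\bar\lambda,z-\one\rangle},\qquad
 \bar\lambda=\lambda^0+\mu\E Y.
 \label{eq:unbiased}
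\end{equation}
This is the generating function of independent Poisson counts with means $\bar\lambda_l$, whatever the law of $Y$.
The only error therefore comes from the negative coefficients.
They are controlled by
\begin{equation}
 \bar\Sigma=\diag(\bar\lambda)-\mu\E[YY^\top],
 \label{eq:barSigma}
\end{equation}
which is the required covariance of the counts minus the covariance that the simulations already contribute.

\subsection{Representing local polynomials by counts}
\label{sec:basis}

Let $\Pi$ be the orthogonal projection of $L^2(\Theta)$ onto the polynomials of degree at most $s_0$ in each variable.
For each $\varepsilon\in(0,1]$, Lemma~\ref{lem:basis} provides an integer $r$, probability densities $\beta_1,\ldots,\beta_r$ on $\Theta$, and a bounded map $\kappa:\Theta\to\R^r$ such that
\begin{equation}
 \Pi f=\frac1r\sum_{l=1}^r\Bigl(\int\kappa_lf\Bigr)\beta_l\quad\text{a.e.},\qquad
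 \int\kappa=\one,\qquad
 \frac1r\int\kappa\kappa^\top\preceq(1+\varepsilon)I_r.
 \label{eq:basis}
\end{equation}
The first identity represents a polynomial intensity by finitely many counts.
The last inequality limits the resulting loss of efficiency to a factor $1+\varepsilon$.

\subsection{Signed rejection with sample reuse}
\label{sec:sampler}

Divide $\Theta$ into $J$ congruent cubes $Q_j$, where $J$ is a $d$th power, and let $T_j$ map $\Theta$ onto $Q_j$ by translation and scaling.
Fix a truncation level $B$, centering constants $\widehat L_j\ge0$, and allocations $a_j>0$.
Put $n=\Lambda/(rJ)$.
Independently in each cell, apply signed rejection with
\begin{equation}
 \lambda^0=n\widehat L_j\one,\qquad
 \mu=\frac{\Lambda a_j}J,\qquad
 Y=\frac{(\psi\wedge B-\widehat L_j)\,\kappa(U)}{ra_j},
 \label{eq:cell}
\end{equation}
where $U$ is uniform on $\Theta$ and $\psi\sim P_{T_j(U)}$.
If the result is $k$, draw $k_l$ independent points from $\beta_l$ for each $l$ and map them into $Q_j$ by $T_j$.
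The output is the union of these points over all cells.

The calls form one bank, drawn from the fixed proposal that is proportional to $a_j$ on $Q_j$.
Its size is Poisson with mean $\Lambda J^{-1}\sum_ja_j$.
Each call contributes to all outputs in its cell, and the outputs are almost surely distinct.

\subsection{Choosing the sampling distribution}
\label{sec:proposal}

With $\widehat L_j$ held fixed, \eqref{eq:cell} gives
\begin{equation}
 \mu\E[YY^\top]=\frac n{a_j}\Gamma_j,\qquad
 \Gamma_j=\frac1r\E\bigl[(\psi\wedge B-\widehat L_j)^2\kappa(U)\kappa(U)^\top\bigr].
 \label{eq:Gamma}
\end{equation}
Each $\bar\lambda_l$ is close to $nL_j$, where $L_j$ is the average of $L$ over $Q_j$.
To make $\bar\Sigma$ positive definite, we thus need $a_j$ slightly above $\|\Gamma_j\|/L_j$; matrix norms are operator norms throughout.

To attain the rate $\cC$, we make $\lceil\varepsilon\Lambda/J\rceil$ preliminary calls at independent uniform points of each cell.
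We let $\widehat L_j$ be the sample mean of $\psi\wedge B$, projected onto $[A^{-1},A]$, and $\widehat\Gamma_j$ the sample version of $\Gamma_j$.
Then we set
\begin{equation}
 a_j=(1+\varepsilon)\,\frac{\|\widehat\Gamma_j\|+\varepsilon}{\widehat L_j}.
 \label{eq:allocation}
\end{equation}
Here $\|\widehat\Gamma_j\|$ plays the role of the local variance, so the proposal is essentially proportional to $\sigma^2/L$, that is, to $\pi v$.
The bank is generated from new calls.

\section{Error and cost analysis}
\label{sec:theory}

\subsection{Accuracy of signed rejection}

\begin{theorem}
\label{thm:signed}
Let $H,n,b\ge1$.
Suppose that $\|Y\|\le b$ almost surely and that the quantities in \eqref{eq:unbiased} and \eqref{eq:barSigma} satisfy
\[
 \max_l\bar\lambda_l\le Hn,\qquad \bar\Sigma\succeq\frac nHI_r.
\]
Then the output law $\E\widetilde\nu$ of signed rejection satisfies
\[
 \TV\Bigl(\E\widetilde\nu,\ \bigotimes_{l=1}^r\Poi(\bar\lambda_l)\Bigr)
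 \le Cn^{r/2}e^{-cn/b^2},
\]
where $c,C>0$ depend only on $r$ and $H$.
\end{theorem}

The exponential bound matters because the errors of polynomially many cells must be added.
The proof is in Appendix~\ref{app:signed}.

\subsection{The exact cost per sample}

\begin{theorem}
\label{thm:exact}
Suppose that
\begin{equation}
 \frac d{2s}+\frac1{q-1}<1.
 \label{eq:condition}
\end{equation}

\emph{(i) Attainability.}
There is a sequence of samplers, valid on $\cM(s,q,A)$, such that $\mathcal R(P)\le\cC(P)$ for every $P$ in the class whose variance $\sigma^2$ is continuous on $\Theta$.

\emph{(ii) Optimality.}
Let $P$ be such a model.
Every sequence of samplers that is valid on the class satisfies
\[
 \mathcal R(P)\ge\cC(P),\qquad
 \liminf_{N\to\infty}\frac{\E_P\tau_N}N\ge\cC(P).
\]
Moreover, if $R<\cC(P)$, then every sequence of samplers with $\tau_N\le RN$ has worst-case error over the class tending to one.
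\end{theorem}

The formula has a short explanation.
Perturb $L(x)$ by $\pm a\sigma(x)$ through a small tilt of the weight law.
Each call then carries information about $a^2$, wherever it is made, so an adaptive choice of parameters cannot help.
A posterior draw carries information about $a^2\int(\sigma/L)^2\pi=a^2\cC$.
Part~(ii) says that the outputs cannot contain more information than the calls.
Part~(i) says that asymptotically none of it has to be lost.
In particular, if $\cC<1$, the sampler returns more asymptotically independent posterior draws than it makes calls.

\subsection{The cost for heavier tails}

For $q<\infty$, define
\begin{equation}
 \gamma=\frac q{2(q-1)}+\min\Bigl\{\frac d{4s},\frac12\Bigr\}.
 \label{eq:gamma}
\end{equation}
Condition \eqref{eq:condition} is equivalent to $\gamma<1$, so the next result covers all remaining pairs $(s,q)$ with $q<\infty$.

\begin{theorem}
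\label{thm:exponent}
Let $1<q<\infty$, $\gamma\ge1$, and $\delta\in(0,1)$.
There are $c,C>0$, depending only on $d,s,q,A,\delta$, such that, for all large $N$,
\[
 cN^\gamma\le M_N^*(\delta)\le CN^\gamma\sqrt{\log N}.
\]
If $s\le d/2$, the factor $\sqrt{\log N}$ can be omitted.
\end{theorem}

Thus the boundary in \eqref{eq:condition} is sharp.
For $q=2$ we have $\gamma>1$ for every $s$, although $\cC(P)$ is bounded over the class.
The obstruction is that variations of $L$ of size $N^{-1/2}$, which $N$ posterior draws detect, can be carried by rare weights of size $N^{1/(2q-2)}$.
One such weight reveals only the cell in which it occurs, whereas the outputs must reflect many cells.

\subsection{Bounded weights and rejection ABC}

For weights in $[0,1]$, rejection ABC draws $x$ from the prior and accepts it with probability $\psi$.
It is exact and has rate $\cZ^{-1}$.
We say that a model has \emph{full range} if, for all compact $K\subset\Theta$ and all $\eta>0$,
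\begin{equation}
 \inf_{x\in K}\min\bigl\{P_x([0,\eta]),\,P_x([1-\eta,1])\bigr\}>0.
 \label{eq:range}
\end{equation}
This holds, for example, if $x\mapsto P_x$ is weakly continuous and each support contains $0$ and $1$.

\begin{theorem}
\label{thm:abc}
\emph{(i) Smooth likelihoods.}
If $s>d/2$, both parts of Theorem~\ref{thm:exact} hold for the class $\cM_{\ABC}(s)$.

\emph{(ii) Rough likelihoods.}
If $s\le d/2$, every sequence of samplers that is valid on $\cM_{\ABC}(s)$ satisfies $\mathcal R(P)\ge\cZ^{-1}$ at every model $P$ of full range in the class.
Rejection ABC therefore has the optimal rate at these models.
\end{theorem}

Since $\sigma^2\le L(1-L)$, we have $\cC\le\cZ^{-1}-1$.
At a full-range model with continuous variance, the optimal rate therefore jumps when the smoothness that the sampler may assume crosses $d/2$.

\section{Analytic examples}
\label{sec:examples}

\subsection{Gaussian ABC benchmark}

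The benchmark in \cite{ren} has $x\sim\mathcal N(0,I_2)$, $\xi\mid x\sim\mathcal N(x,I_2/4)$, and $\psi=e^{-2\|\xi-y\|^2}$, with $y=(2,-2)^\top$.
Gaussian integration gives
\[
 L(x)=\tfrac12e^{-\|x-y\|^2},\qquad
 \E_{\xi\mid x}[\psi^2]=\tfrac13e^{-4\|x-y\|^2/3},
\]
and hence
\[
 \cZ^{-1}=6e^{8/3}\approx86.4,\qquad
 \cC=\tfrac{12}5e^{16/15}-1\approx5.97.
\]
In uniform coordinates, this model has full range and lies in $\cM_{\ABC}(s)$ for suitable $A_k$.
By Theorem~\ref{thm:abc}, an independent posterior draw asymptotically costs about $5.97$ calls if the sampler may assume smoothness $s>1$.
It costs about $86.4$ calls if the sampler must be valid for some $s\le1$.

\subsection{Indicator kernels}

If $\psi\in\{0,1\}$, then $\sigma^2=L(1-L)$ and $\cC=\cZ^{-1}-1$.
Under the criterion \eqref{eq:error}, no valid adaptive scheme then saves more than one call per sample over rejection from the prior, however smooth $L$ is.
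In contrast, importance sampling from the proposal proportional to $\sqrt L$ \cite{fearnhead} needs only $(\int\sqrt L)^2/\cZ^2$ calls per unit of effective sample size, which can be much smaller.
Effective samples therefore cannot in general be converted into as many independent ones.
The gap arises because a long independent sample must also be correct where the likelihood is small.

\subsection{Reuse by resampling}
\label{sec:resampling}

Suppose that, given a bank, the outputs are independent draws from a law with at most $M$ atoms.
This is the case for multinomial importance resampling and for the exact fixed-sample diffusion of \cite{ren}.
By Maclaurin's inequality, the outputs are distinct with probability at most $\prod_{i<N}(1-i/M)_+$.
Hence $e_N\ge1-e^{-N(N-1)/(2M)}$, and vanishing error requires $M/N^2\to\infty$.
Under the assumptions of Theorem~\ref{thm:exact}, signed rejection needs only $(\cC+o(1))N$ calls.

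\section{Conclusion}
\label{sec:conclusion}

On the H\"older classes considered here, under \eqref{eq:condition} and continuity of the variance, an independent posterior draw asymptotically costs the posterior mean of the relative variance of the weights.
After preliminary fitting, one reused bank from a fixed proposal attains this cost, and further adaptation cannot lower it.
For finite $q$, the cost becomes superlinear beyond the boundary in \eqref{eq:condition}.
For bounded weights of full range and $s\le d/2$, ordinary rejection is optimal.

These statements concern simulator calls as $N\to\infty$ in a fixed class.
The sample size at which they take effect depends on the dimension and on the bounds for $L$.
Signed rejection also manipulates about $n^r$ coefficients per cell, and we make no claim about its running time.
An efficient implementation, the factor $\sqrt{\log N}$ in Theorem~\ref{thm:exponent}, and the optimal cost when the simulator's random inputs can be controlled remain open.

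\appendices
\section{Proofs of the upper bounds}
\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:signed}}
\label{app:signed}

We first bound the negative mass for fixed data and then average over the data.
Exponentials and products of vectors are taken coordinatewise.
In this subsection only, $\pi$ denotes the number, and $\mathbb T=[-\pi,\pi]^r$.

Let $G$ have the form \eqref{eq:G} with arbitrary real vectors $\lambda^0,y_1,\ldots,y_m$, and put
\[
 \lambda=\lambda^0+\sum_iy_i,\qquad S=\sum_iy_iy_i^\top,\qquad
 \Sigma=\diag(\lambda)-S.
\]
With $u=z-\one$ and $w_i=\langle y_i,u\rangle$,
\begin{equation}
 G(z)=e^{\langle\lambda,u\rangle}\prod_i(1+w_i)e^{-w_i}.
 \label{eq:Gcentered}
\end{equation}
Expansion at zero shows that $F(\zeta)=\log G(e^\zeta)$ satisfies $\nabla F(0)=\lambda$ and $\nabla^2F(0)=\Sigma$.
For $z=e^{\ii\theta}$ we have $\operatorname{Re}u_l=-|u_l|^2/2$.
Also, for every complex $w$,
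\[
 |(1+w)e^{-w}|^2=(1+2\operatorname{Re}w+|w|^2)e^{-2\operatorname{Re}w}\le e^{|w|^2}.
\]
Consequently,
\begin{equation}
 |G(e^{\ii\theta})|\le\exp\bigl(-\tfrac12u^*\Sigma u\bigr),\qquad u=e^{\ii\theta}-\one.
 \label{eq:modulus}
\end{equation}
Thus the Hessian of $F$ at the origin controls $G$ on the entire torus.

\begin{lemma}
\label{lem:positive}
Let $H,n,b\ge1$, and suppose that $\|y_i\|\le b$, $\max_l\lambda_l\le Hn$, and $\Sigma\succeq(n/H)I_r$.
There are $c,C>0$, depending only on $r$ and $H$, such that $n/b^2\ge C$ implies
\[
 \sum_k\nu(k)_-\le Cb^re^{-cn/b^2}.
\]
\end{lemma}

\begin{proof}
The assumptions give $\lambda_l>0$, $S\preceq HnI_r$, and $\Sigma\preceq HnI_r$.
For complex $\zeta$ with $\|\zeta\|\le1/(4b)$, the vector $u=e^\zeta-\one$ satisfies $\|u\|\le2\|\zeta\|$, so $|w_i|\le1/2$.
By \eqref{eq:Gcentered},
\[
 F(\zeta)=\langle\lambda,u\rangle+\sum_i\{\log(1+w_i)-w_i\}
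\]
is analytic on this ball.
Since $\sum_i|w_i|^3\le b\|u\|\,u^*Su\le Cnb\|\zeta\|^3$, we obtain
\[
 \bigl|F(\zeta)-\langle\lambda,\zeta\rangle-\tfrac12\zeta^\top\Sigma\zeta\bigr|
 \le Cnb\|\zeta\|^3.
\]
Cauchy's estimates then bound the third derivatives of $F$ by $Cnb$ for $\|\zeta\|\le1/(8b)$.
Hence there is $\rho=c_1/b$, with $0<c_1\le1/16$ depending only on $r$ and $H$, such that
\begin{equation}
 \frac n{2H}I_r\preceq\nabla^2F(\alpha)\preceq2HnI_r
 \qquad\text{for real }\|\alpha\|\le\rho.
 \label{eq:hessian}
\end{equation}

For such $\alpha$, the function $G_\alpha(z)=G(e^\alpha z)/G(e^\alpha)$ again has the form \eqref{eq:G}, with vectors $e^\alpha\lambda^0$ and $e^\alpha y_i/(1+\langle y_i,e^\alpha-\one\rangle)$.
Its matrix $\Sigma$ is the Hessian of $\log G_\alpha(e^\zeta)$ at zero, namely $\nabla^2F(\alpha)$.
Therefore \eqref{eq:modulus} and \eqref{eq:hessian} give
\begin{equation}
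 |G_\alpha(e^{\ii\theta})|\le e^{-cn\|\theta\|^2},\qquad\theta\in\mathbb T.
 \label{eq:tilted}
\end{equation}
Cauchy's formula reads
\begin{equation}
 \nu(k)=\frac{e^{F(\alpha)-\langle k,\alpha\rangle}}{(2\pi)^r}
 \int_{\mathbb T}G_\alpha(e^{\ii\theta})e^{-\ii\langle k,\theta\rangle}\dd\theta.
 \label{eq:cauchy}
\end{equation}

Suppose first that $\|k-\lambda\|\le n\rho/(8H)$.
The function $F(\alpha)-\langle k,\alpha\rangle$ vanishes at zero and, by \eqref{eq:hessian}, is positive for $\|\alpha\|=\rho$.
It thus has an interior minimizer, where $\nabla F(\alpha)=k$.
We use this $\alpha$ in \eqref{eq:cauchy}.
Fix $R_0\ge1$.
If $n/b^2$ is large enough in terms of $R_0$, then for $\|\theta\|\le R_0/\sqrt n$ the integrand equals
\[
 \exp\bigl\{-\tfrac12\theta^\top\nabla^2F(\alpha)\theta+\Delta(\theta)\bigr\},\qquad
 |\Delta(\theta)|\le CR_0^3b/\sqrt n\le\tfrac12.
\]
Its real part is at least $\frac12e^{-Hn\|\theta\|^2}$.
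This region therefore contributes at least $c_2n^{-r/2}$ to the real part of the integral, with $c_2>0$ independent of $R_0$.
By \eqref{eq:tilted}, the rest contributes at most $n^{-r/2}\int_{\|t\|>R_0}e^{-c\|t\|^2}\dd t$ in modulus.
A sufficiently large $R_0=R_0(r,H)$ gives $\nu(k)>0$.

If $\|k-\lambda\|>n\rho/(8H)$, take $\alpha$ in the direction of $k-\lambda$, with length $\rho'=\rho/(16H^2)$.
By \eqref{eq:hessian}--\eqref{eq:cauchy},
\[
 |\nu(k)|\le\exp\{-\rho'\|k-\lambda\|+Hn\rho'^2\}\le e^{-\rho'\|k-\lambda\|/2}.
\]
The sum over these $k$ is at most
$e^{-n\rho\rho'/(32H)}\sum_{k\in\mathbb Z^r}e^{-\rho'\|k-\lambda\|/4}\le Cb^re^{-cn/b^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
By enlarging $C$, we may assume that $n/b^2$ exceeds any given constant.
For $u=e^{\ii\theta}-\one$, averaging over the Poisson number of factors gives
\[
 \E|G(e^{\ii\theta})|^2
 =\exp\bigl\{2\operatorname{Re}\langle\lambda^0,u\rangle
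 +\mu\E(|1+\langle Y,u\rangle|^2-1)\bigr\}
 =e^{-u^*\bar\Sigma u}\le1.
\]
Parseval's identity yields
\begin{equation}
 \E\sum_k\nu(k)^2\le1.
 \label{eq:parseval}
\end{equation}
By \eqref{eq:unbiased} and Fubini's theorem on the torus, $\E\nu$ is the product Poisson law, which we denote by $\nu_*$.

Let $\mathcal G$ be the event that $\|\lambda-\bar\lambda\|$ and $\|S-\mu\E YY^\top\|$ are both at most $n/(4H)$.
On $\mathcal G$, Lemma~\ref{lem:positive} applies with $2H$ in place of $H$.
The entries of $\lambda-\lambda^0$ and $S$ are compound Poisson sums with summands bounded by $b^2$.
Their variances are at most $Hnb^2$, because $\mu\E Y_l^2\le\bar\lambda_l$.
Bernstein's inequality gives $\Prob(\mathcal G^c)\le Ce^{-cn/b^2}$.

The box $\mathcal B=\{0,\ldots,\lceil2Hn\rceil\}^r$ satisfies $\nu_*(\mathcal B^c)\le re^{-cn}$.
Since $\sum_k\nu(k)=1$, we have $0\le\nu_+-\widetilde\nu\le|\nu|$, and the total mass of $\nu_+-\widetilde\nu$ is $\sum_k\nu(k)_-$.
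Hence
\begin{align*}
 \TV(\nu_*,\E\widetilde\nu)
 &\le\nu_*(\mathcal B^c)+\E\sum_{k\in\mathcal B}\{\nu(k)_+-\widetilde\nu(k)\}\\
 &\le re^{-cn}+Cb^re^{-cn/b^2}+\{|\mathcal B|\,\Prob(\mathcal G^c)\}^{1/2},
\end{align*}
where the last term comes from \eqref{eq:parseval} and the Cauchy--Schwarz inequality.
The theorem follows because $b\le\sqrt n$.
\end{proof}

\subsection{From counts to a Poisson process}

\begin{lemma}
\label{lem:basis}
For every $\varepsilon\in(0,1]$ there are $r$, $(\beta_l)$, and $\kappa$ satisfying \eqref{eq:basis}, depending only on $d$, $s$, and $\varepsilon$.
\end{lemma}

\begin{proof}
Divide $\Theta$ into $h^d$ congruent subcubes.
On each, take the tensor Bernstein basis of coordinate degree $s_0$, extended by zero.
This gives $r=\{h(s_0+1)\}^d$ nonnegative functions $B_l$ that sum to one almost everywhere and each have integral $1/r$.
Put $\beta_l=rB_l$.

A polynomial $f$ in the range of $\Pi$ has an expansion $f=\sum_lc_l(f)B_l$, with $c_l(1)=1$.
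By scaling and equivalence of norms, $|c_l(f)|$ is at most $C$ times the sup norm of $f$ on the subcube of $B_l$, where $C=C(d,s)$.
Applying this to $f-f(u)$ gives $|c_l(f)-f(u)|\le C\|f\|_2/h$ for $u$ in that subcube.
Hence
\[
 \frac1r\sum_lc_l(f)^2=\int\sum_lc_l(f)^2B_l
 \le(1+C/h)^2\|f\|_2^2\le(1+\varepsilon)\|f\|_2^2
\]
for large $h$.
Let $\kappa_l$ be the polynomial that represents $c_l$, so that $\int\kappa_lf=c_l(\Pi f)$ for all $f\in L^2$.
The two identities in \eqref{eq:basis} follow.
The operator $f\mapsto\int\kappa f$ has squared norm at most $(1+\varepsilon)r$, which is the matrix inequality.
\end{proof}

\begin{lemma}
\label{lem:process}
Let $P\in\cM(s,q,A)$, and run the procedure of Section~\ref{sec:sampler} with $n\ge1$.
Suppose that, for some $b\ge1$, every cell satisfies
\[
 \|Y\|\le b,\qquad \|\Gamma_j\|/a_j\le(1-\varepsilon/3)L_j.
\]
If $J,B\ge C$, the total variation distance between the output and $\PPP(\Lambda L)$ is at most
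\begin{equation}
 C\sqrt\Lambda\,(J^{-s/d}+B^{1-q})+CJn^{r/2}e^{-cn/b^2}.
 \label{eq:process}
\end{equation}
Here $B^{1-q}=0$ for $q=\infty$, and $c,C$ depend only on $d,s,q,A,\varepsilon$.
\end{lemma}

\begin{proof}
Let $L^B(x)$ be the mean of $\psi\wedge B$ under $P_x$.
The moment bound gives $0\le L-L^B\le CB^{1-q}$.
In cell $j$, \eqref{eq:basis} and \eqref{eq:cell} give $\bar\lambda=n\int\kappa\,(L^B\circ T_j)$.
Since $\kappa$ is bounded and $\int\kappa=\one$, we have $\bar\lambda_l/n-L_j\to0$ as $J,B\to\infty$, uniformly in $j$, $l$, and $P$.
By \eqref{eq:Gamma}, for large $J$ and $B$,
\[
 \max_l\bar\lambda_l\le2An,\qquad \bar\Sigma\succeq\frac{\varepsilon n}{6A}I_r.
\]
Theorem~\ref{thm:signed} now allows us to replace all counts by independent Poisson variables, at the price of the second term in \eqref{eq:process}.

After this replacement, \eqref{eq:basis} shows that the output is $\PPP(\Lambda\widetilde L)$, where $\widetilde L\circ T_j=\Pi(L^B\circ T_j)\ge0$.
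The projection $\Pi$ is bounded on $L^\infty$ and preserves Taylor polynomials of degree $s_0$.
Thus $\|\widetilde L-L\|_\infty\le C(J^{-s/d}+B^{1-q})$.
The Hellinger bound for Poisson processes,
\[
 \TV^2\bigl(\PPP(\Lambda\widetilde L),\PPP(\Lambda L)\bigr)
 \le\Lambda\int\bigl(\widetilde L^{1/2}-L^{1/2}\bigr)^2
 \le A\Lambda\|\widetilde L-L\|_\infty^2,
\]
accounts for the first term.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exact}(i) and~\ref{thm:abc}(i)}

Put $w=\sigma^2/L$, and let $w_\varepsilon(x)$ be the supremum of $w$ over the points of $\Theta$ at distance less than $\varepsilon$ from $x$.
Condition \eqref{eq:condition} implies $q>2$, so $w\le A^3$ on $\cM(s,q,A)$.
On $\cM_{\ABC}(s)$ we have $w\le1$.

\begin{lemma}
\label{lem:budget}
Consider $\cM(s,q,A)$ under \eqref{eq:condition}, or $\cM_{\ABC}(s)$ with $s>d/2$.
For every $\varepsilon>0$ there is a procedure with the following properties as $\Lambda\to\infty$, uniformly over the class.
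Its output is within $o(1)$ of $\PPP(\Lambda L)$ in total variation, and with probability $1-o(1)$ it makes at most $\Lambda(\int w_\varepsilon+\varepsilon)$ calls.
\end{lemma}

\begin{proof}
We begin with $\cM(s,q,A)$ and may assume $\varepsilon\le1$.
Define $\eta>0$ by $4\eta=1-d/(2s)-1/(q-1)$, and take
\[
 J=\bigl\lceil\Lambda^{1/(2s)+\eta/d}\bigr\rceil^d,\qquad
 B=\Lambda^{1/(2q-2)+\eta}.
\]
Then the first term of \eqref{eq:process} tends to zero, and $\Lambda/(JB^2)\ge c\Lambda^\eta$.

Use the preliminary sample of Section~\ref{sec:proposal}.
The variables $\psi\wedge B$ and $(\psi\wedge B)^i\kappa_l(U)\kappa_{l'}(U)$, $i=0,1,2$, are bounded by $CB^2$ and have second moments at most $CB^2$.
By Bernstein's inequality, their sample means in all cells are accurate to $\Lambda^{-\eta/4}$, except with probability $CJ\exp(-c\Lambda^{\eta/2})$.
We condition on a preliminary sample with this accuracy.
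Then, uniformly in $j$,
\[
 \widehat L_j=L_j+o(1),\qquad \|\widehat\Gamma_j-\Gamma_j\|=o(1).
\]
For large $\Lambda$, \eqref{eq:allocation} therefore gives
$\|\Gamma_j\|/a_j\le\widehat L_j/(1+\varepsilon)\le(1-\varepsilon/3)L_j$.
Since $a_j\ge\varepsilon/A$, we can take $b=CB$ in Lemma~\ref{lem:process}.
Then $n/b^2\ge c\Lambda^\eta$, and \eqref{eq:process} tends to zero.

Truncation does not increase the variance, so \eqref{eq:basis} gives
$\|\Gamma_j\|\le(1+\varepsilon)\sup_{Q_j}\sigma^2+o(1)$.
Thus $a_j\le\sup_{Q_j}w+C_A\varepsilon$ for large $\Lambda$, where $C_A$ depends only on $A$.
The cells eventually have diameter less than $\varepsilon$.
The bank size is then Poisson with mean at most $\Lambda(\int w_\varepsilon+C_A\varepsilon)$, and the preliminary sample has size at most $\varepsilon\Lambda+J$.
Chebyshev's inequality, applied after replacing $\varepsilon$ by $\varepsilon/(C_A+2)$, gives the stated budget.

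For $\cM_{\ABC}(s)$, choose $k$ with $|\Theta\setminus\Theta_k|\le\varepsilon/4$.
After rescaling, the restriction of the model to the interior of $\Theta_k$ belongs to $\cM(s,\infty,2A_k)$.
Apply the first part there with $\varepsilon/2$.
On $\Theta\setminus\Theta_k$, call the simulator at the points of a Poisson process of intensity $\Lambda$, and keep each point with probability $\psi$.
This step is exact and uses at most $\varepsilon\Lambda/2$ calls with probability $1-o(1)$.
The union of the two independent outputs has the required properties.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:exact}(i) and~\ref{thm:abc}(i)]
Fix $\varepsilon\in(0,1]$.
Let $\widehat\cZ$ be the mean of $\lceil\sqrt N\rceil$ weights at uniform points, raised to the known lower bound for $\cZ$ if necessary.
Set $\Lambda=(1+\varepsilon)N/\widehat\cZ$.
By Chebyshev's inequality,
\[
 (1+\varepsilon/2)N\le\Lambda\cZ\le(1+2\varepsilon)N
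\]
with probability tending to one, uniformly over the class.
Run the procedure of Lemma~\ref{lem:budget} and return $N$ of its points, drawn uniformly without replacement.
If there are too few points, return an arbitrary output; this has probability $o(1)$.
The resulting samplers are valid.
Moreover, uniformly over the class,
\begin{equation}
 \Prob_P\Bigl(\frac{\tau_N}N>
 \frac{1+2\varepsilon}\cZ\Bigl(\int w_\varepsilon+\varepsilon\Bigr)+\varepsilon\Bigr)\to0.
 \label{eq:budget}
\end{equation}

Choose increasing integers $N_i$ such that, for $\varepsilon=1/i$ and $N\ge N_i$, the error and the probability in \eqref{eq:budget} are at most $1/i$ throughout the class.
Use $\varepsilon=1/i$ for $N_i\le N<N_{i+1}$.
This sequence is valid.
If $\sigma^2$ is continuous, then $\int w_\varepsilon\to\int w$ by bounded convergence, so the rate at $P$ is at most $\cC(P)$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:exponent}}

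\begin{proof}
Set $\Lambda=2AN$ and $B=DN^{1/(2q-2)}$, where $D$ is a large constant.
The process $\PPP(\Lambda L)$ has at least $N$ points with probability $1-o(1)$.
In both cases below the number of calls is Poisson, and stopping at twice its mean adds $o(1)$ to the error.

Suppose that $s\le d/2$.
Call the simulator at the points of a Poisson process of intensity $\Lambda B$, and keep each with probability $(\psi\wedge B)/B$.
The result is $\PPP(\Lambda L^B)$.
By the Hellinger bound, it is within $C\sqrt\Lambda B^{1-q}\le\delta/2$ of the target when $D$ is large.
The mean number of calls is $\Lambda B=O(N^\gamma)$.

Suppose that $s>d/2$.
Apply Lemma~\ref{lem:process} with $\varepsilon=1$, $\widehat L_j=0$, and
\[
 J=\lceil DN^{1/(2s)}\rceil^d,\qquad
 a_j=a=D'B\sqrt{\frac{J\log N}N}\asymp N^{\gamma-1}\sqrt{\log N}.
\]
Choose $D$ so that the first term of \eqref{eq:process} is at most $\delta/2$.
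If $q\ge2$, then $\|\Gamma_j\|\le C$ and $a\to\infty$.
If $q<2$, then $\|\Gamma_j\|\le CB^{2-q}=O(B/\sqrt N)=o(a)$.
In either case, the condition on $\Gamma_j$ holds for large $N$.
We can take $b=CB/a$, which tends to infinity because $s>d/2$.
Then $n/b^2\ge cD'^2\log N$, so the second term of \eqref{eq:process} tends to zero for a large constant $D'$.
The mean number of calls is $\Lambda a=O(N^\gamma\sqrt{\log N})$.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

\subsection{Perturbations with hidden signs}

All three lower bounds use the same construction.
Divide a cube $K\subset[0,1]^d$ into $J$ congruent cells $Q_j$.
Given a model $P$, let $h(x,\psi)$ be measurable and vanish for $x\notin K$, with $\|h\|_\infty\le1/2$ and $\int h(x,\cdot)\dd P_x=0$.
For $\omega\in\{-1,1\}^J$, define
\begin{equation}
 P_x^\omega(\mathrm d\psi)=\{1+\omega_jh(x,\psi)\}P_x(\mathrm d\psi),\qquad x\in Q_j,
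 \label{eq:tilt}
\end{equation}
and let $P_x^\omega=P_x$ outside $K$.
On $Q_j$, the perturbed likelihood is $L+\omega_jg$, where $g(x)=\int\psi h(x,\psi)P_x(\mathrm d\psi)$.
Write $\pi^\omega$ and $\cZ^\omega$ for the perturbed posterior and its normalizing constant.

For $\phi\in C_c^\infty(\Theta)$, let $\phi_j$ be its translated and rescaled copy on $Q_j$, with the same height.
Since these copies are supported in the interiors of the cells,
\begin{equation}
 \Bigl\|\sum_jc_j\phi_j\Bigr\|_{C^s}\le C\,J^{s/d}\max_j|c_j|,
 \label{eq:bumps}
\end{equation}
with $C$ independent of $J$.
The inequalities in \eqref{eq:class} and \eqref{eq:abcclass} are strict.
Hence, if $P$ belongs to either class and $K\subset\Theta$ is compact, all $P^\omega$ belong to that class once $\|h\|_\infty$ and the $C^s$ norms of the changes in $L$ are small enough.

We let $\omega$ be uniform and compare two joint laws of $(\omega,X_1,\ldots,X_N)$.
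Under the \emph{actual law}, the sampler is run on $P^\omega$.
Under the \emph{ideal law}, the outputs are independent draws from $\pi^\omega$.
The distance between these laws is at most $\max_\omega e_N(P^\omega)$.
A sampler with at most $M$ calls can be padded to make exactly $M$.
Let $\mathcal F$ be the $\sigma$-field generated by its seed and its calls, and under the actual law put
\[
 m=\E[\omega\mid\mathcal F],\qquad
 I=\frac M{1-\|h\|_\infty}\sup_x\int h^2\dd P_x.
\]

\begin{lemma}
\label{lem:signs}
Every sampler with $M$ calls has the following properties.

\emph{(a)} For each $\mathcal F$-measurable $f\in\R^J$, the variable $\langle\omega-m,f\rangle$ has conditional mean zero and conditional variance at most $\|f\|^2$.

\emph{(b)} $\E\|m\|^2\le I$, and $\Prob(\|m\|^2\ge I+z)\le4I/z^2$ for $z>0$.

\emph{(c)} Both $\E\sum_j(m_j)_+$ and $\E\sum_j(m_j)_-$ are at most
$M(1-\|h\|_\infty)^{-1}\sup_x\int h_+\dd P_x$.

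\emph{(d)} $\Prob_{P^\omega}(E)^2\le e^I\,\Prob_P(E)$ for every $\omega$ and every $E\in\mathcal F$.
\end{lemma}

\begin{proof}
Write $h_i=h(x_i,\psi_i)$.
The likelihood ratio of the transcript under $P^\omega$ relative to $P$ is
$\prod_j\prod_{i:x_i\in Q_j}(1+\omega_jh_i)$, even when the calls are adaptive.
Its second moment under $P$ is at most $(1+\sup_x\int h^2\dd P_x)^M\le e^I$, which proves (d).
The ratio factorizes over $j$.
The signs are therefore conditionally independent, which proves (a), and
\begin{equation}
 m_j=\tanh\Bigl(\sum_{i:x_i\in Q_j}\artanh h_i\Bigr).
 \label{eq:tanh}
\end{equation}

Consider a call at $x\in Q_j$, made when the conditional mean of $\omega_j$ is $u$.
Its predictive law is $(1+uh)P_x$, and it changes $u$ by $\Delta=(1-u^2)h/(1+uh)$.
Thus, conditionally on the past, $\E\Delta=0$ and $\E\Delta^2\le I/M$.
The squared norm of the vector of conditional means changes by $(2u+\Delta)\Delta$.
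This increment has conditional mean at most $I/M$ and, since $|2u+\Delta|\le2$, conditional second moment at most $4I/M$.
Hence $\|m\|^2$ is at most $I$ plus a centered martingale sum with variance at most $4I$.
This proves (b).

By \eqref{eq:tanh}, $\sum_j(m_j)_+\le\sum_i\artanh((h_i)_+)$.
The predictive density is at most $1+|h|$, and $(1+t)\artanh t\le t/(1-t)$ for $0\le t<1$.
Taking expectations proves (c) for the positive parts.
The negative parts are treated in the same way, using $\int h_-\dd P_x=\int h_+\dd P_x$.
\end{proof}

We will use the following consequence of (d).
Suppose that a valid sequence satisfies $\Prob_P(\tau_N>RN)\to0$, and stop it after $M=\lfloor RN\rfloor$ calls.
If $I$ stays bounded and all $P^\omega$ lie in the class, then the stopped samplers satisfy
\begin{equation}
 \max_\omega e_N(P^\omega)\to0.
 \label{eq:stopped}
\end{equation}

\begin{remark}
The lemma is unchanged if each call also reveals $\xi$ and the factor in \eqref{eq:tilt} is applied to the law of $\xi$.
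The lower bounds therefore also cover methods that use the full simulator output, provided that they must be accurate for all simulators whose weight laws lie in the class.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:exact}(ii) and of optimality in Theorem~\ref{thm:abc}(i)}

\begin{proof}
There is nothing to prove if $\cC(P)=0$, so let $0<R<\cC(P)$.
Choose a compact cube $K\subset\Theta$, a number $\eta>0$, and $\phi\in C_c^\infty(\Theta)$ with $|\phi|\le1$ and $\int\phi=0$, such that
\[
 R'=\frac{\int\phi^2}\cZ\int_K\frac{(\sigma-\eta)_+^2}L>R.
\]
The weights have uniformly bounded moments of some order above two.
We can thus fix $D$ such that the standard deviation $\sigma_D(x)$ of $\psi\wedge D$ is at least $\sigma(x)-\eta$ for all $x$.
Since $(\psi-D)_+$ and $\psi\wedge D$ are nondecreasing in $\psi$, we also have $\Cov_x(\psi,\psi\wedge D)\ge\sigma_D^2(x)$.

Fix $t>0$ and $J$, and put $\varsigma_j=(\inf_{Q_j}\sigma-\eta)_+$.
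On $Q_j$, define
\[
 g(x)=\frac{t\varsigma_j\phi_j(x)}{\sqrt N},\qquad
 h(x,\psi)=g(x)\,\frac{\psi\wedge D-\E_x[\psi\wedge D]}{\Cov_x(\psi,\psi\wedge D)},
\]
with $h=0$ if $\varsigma_j=0$.
Then $\int\psi h\dd P_x=g(x)$, $\int h^2\dd P_x\le t^2/N$, and $\|h\|_\infty=O(N^{-1/2})$.
For large $N$, all $P^\omega$ lie in the class, and $\cZ^\omega=\cZ$.
Set
\[
 f_j=\sum_{i:X_i\in Q_j}\frac{g(X_i)}{L(X_i)},\qquad
 V_j=\frac N\cZ\int_{Q_j}\frac{g^2}L.
\]
The $V_j$ do not depend on $N$.
By uniform continuity of $\sigma$ and $L$ on $K$,
\begin{equation}
 \sum_jV_j\to R't^2,\qquad\max_jV_j\to0\qquad(J\to\infty).
 \label{eq:riemann}
\end{equation}
For independent draws from $\pi^\omega$ and fixed $J$, the central limit theorem gives
\begin{equation}
 f\Rightarrow\bigotimes_j\mathcal N(\omega_jV_j,V_j)\qquad(N\to\infty).
 \label{eq:clt}
\end{equation}
For independent draws from $\pi$, the same limit holds with zero means.

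We first treat samplers with at most $RN$ calls.
Fix $\theta\in(0,1)$ with $(1-\theta)R'>(1+\theta)\sqrt{RR'}$, and consider the event
\[
 E=\bigl\{\langle\omega,f\rangle>(1-\theta)R't^2,\quad\|f\|^2<(1+\theta)R't^2\bigr\}.
\]
Under the limit law in \eqref{eq:clt}, $\langle\omega,f\rangle$ has mean and variance $\sum_jV_j$.
Also, $\|f\|^2$ has mean $\sum_j(V_j+V_j^2)$ and variance $\sum_j(2V_j^2+4V_j^3)$.
By \eqref{eq:riemann} and Chebyshev's inequality, the ideal probability of $E$ is at least $1-C/t^2$ if first $J$ and then $N$ are large enough.
Here and below, $c$ and $C$ do not depend on $t$.

Under the actual law, $I\le Rt^2+o(1)$.
By Lemma~\ref{lem:signs}(b), $\|m\|^2\le(1+\theta)Rt^2$ except with probability $C/t^2$.
When this bound and $E$ both hold, $\langle m,f\rangle\le(1+\theta)\sqrt{RR'}\,t^2$, and hence $\langle\omega-m,f\rangle\ge ct^2$.
On the $\mathcal F$-measurable event $\|f\|^2\le2R't^2$, Lemma~\ref{lem:signs}(a) bounds the conditional probability of the last inequality by $C/t^2$.
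The actual probability of $E$ is therefore at most $C/t^2$, and
\begin{equation}
 \liminf_{N\to\infty}\max_\omega e_N(P^\omega)\ge1-C/t^2.
 \label{eq:converse}
\end{equation}
As $t$ is arbitrary, the worst-case error tends to one.
For large $t$, \eqref{eq:converse} is incompatible with \eqref{eq:stopped}.
Thus no valid sequence has $\Prob_P(\tau_N>RN)\to0$, and $\mathcal R(P)\ge\cC(P)$.

Finally, consider the expected cost of a valid sequence, and take $\omega=\one$.
Uniformly in $x$,
\[
 \operatorname{KL}(P_x\|P_x^\omega)=-\int\log(1+h)\dd P_x\le\frac{(1+o(1))t^2}{2N}.
\]
By the chain rule for stopped transcripts and data processing, the divergence between the laws of $f$ under $P$ and $P^\omega$ is at most $(1+o(1))t^2\E_P\tau_N/(2N)$.
By validity, these two laws converge to the Gaussian limits above, whose divergence is $\frac12\sum_jV_j$.
Lower semicontinuity of the divergence gives $\liminf_N\E_P\tau_N/N\ge t^{-2}\sum_jV_j$.
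Let $J\to\infty$ and then $R\uparrow\cC(P)$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:exponent}}

We need an elementary bound for the majority of $k\ge1$ independent signs, each with mean $\alpha\ge0$.
If $S_k$ is their sum and $\sgn0=0$, then
\[
 \frac{\mathrm d}{\mathrm d\alpha}\E\sgn S_k
 =\frac k2\E[\sgn(S_{k-1}+1)-\sgn(S_{k-1}-1)]
 \ge\frac k2\Prob(|S_{k-1}|\le1)\ge c\sqrt k\,(1-\alpha^2)^{k/2},
\]
by the usual estimate for central binomial coefficients.
Thus $\E\sgn S_k\ge0$, and
\begin{equation}
 \E\sgn S_k\ge c\alpha\sqrt k\qquad\text{if }\alpha\le\tfrac12\text{ and }k\alpha^2\le1.
 \label{eq:majority}
\end{equation}

\begin{proof}[Proof of the lower bound]
Fix $\eta>0$ with $1-4\eta>\delta$.
For a constant $t$ chosen below and small constants $c_1,c_2>0$, set
\[
 a=t/\sqrt N,\qquad B=(c_1/a)^{1/(q-1)},\qquad p=2a/B.
\]
Take $K=[0,1]^d$, and let $J$ be the largest $d$th power not exceeding $\min\{N,(c_2/a)^{d/s}\}$.
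Choose $\phi\in C_c^\infty(\Theta)$, odd under $u_1\mapsto1-u_1$, with $|\phi|\le1$ and with $|\phi|=1$ on a set of measure at least $1/2$.
Define
\[
 P_x=(1-p)\delta_1+p\delta_{1+B},\qquad
 h(x,\psi)=\frac{\phi_j(x)}2\Bigl(\one_{\{\psi=1+B\}}-\frac p{1-p}\one_{\{\psi=1\}}\Bigr),\quad x\in Q_j.
\]
For large $N$ we have $\|h\|_\infty\le1/2$.
The perturbed likelihood is $1+2a+a\sum_j\omega_j\phi_j$, and
$\|\psi\|_{L^q(P_x^\omega)}\le1+(3aB^{q-1})^{1/q}=1+(3c_1)^{1/q}$.
By \eqref{eq:bumps}, small $c_1$ and $c_2$ ensure that $P^\omega\in\cM(s,q,A)$ for all $\omega$ and all large $N$.
The posterior is $1+\alpha\sum_j\omega_j\phi_j$, where $\alpha=a/(1+2a)$.

Call an output in $Q_j$ \emph{marked} if $|\phi_j(X_i)|=1$.
Let $n_j$ be the number of marked outputs in $Q_j$, and let $f_j$ be the sign of the sum of their values $\phi_j(X_i)$.
Under the ideal law, $\E\sum_jn_j^2\le N+N^2/J\le2N^2/J$.
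With probability at least $1-\eta-o(1)$, therefore,
\[
 \sum_jn_j\ge N/3,\qquad\sum_jn_j^2\le2N^2/(\eta J).
\]
On this event, the cells with $n_j\le n_*:=12N/(\eta J)$ contain at least $N/6$ marked outputs.
Note that $\alpha^2n_*\to0$.
Given $\omega$ and $(n_j)$, the variables $\omega_jf_j$ are independent majorities of $n_j$ signs with mean $\alpha$.
By \eqref{eq:majority}, the conditional mean of $\langle\omega,f\rangle$ is at least
\[
 c\alpha\sum_{j:n_j\le n_*}\sqrt{n_j}\ge\frac{c\alpha N}{6\sqrt{n_*}}\ge c_0t\sqrt{\eta J},
\]
where $c_0>0$ is an absolute constant.
The conditional variance is at most $J$.
Choose $t=3/(c_0\eta)$.
Then $\langle\omega,f\rangle\ge2\sqrt{J/\eta}$ with ideal probability at least $1-2\eta-o(1)$.

Under the actual law, $\langle\omega,f\rangle\le\|m\|_1+\langle\omega-m,f\rangle$.
By Lemma~\ref{lem:signs}(a), the last term reaches $\sqrt{J/\eta}$ with probability at most $\eta$.
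Since $\int h_+\dd P_x\le p/2$, Lemma~\ref{lem:signs}(c) gives $\E\|m\|_1\le4aM/B$.
Suppose that
\[
 M\le\frac{\sqrt\eta\,B\sqrt J}{4a}.
\]
Then $\|m\|_1$ also reaches $\sqrt{J/\eta}$ with probability at most $\eta$.
The two joint laws are thus at distance at least $1-4\eta-o(1)>\delta$.
Since $B\sqrt J/a\asymp N^\gamma$, the lower bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:abc}(ii)}

\begin{proof}
Suppose that a valid sequence has $\Prob_P(\tau_N>RN)\to0$.
We show that $R\ge\cZ^{-1}$.
Fix a compact cube $K\subset\Theta$, a number $\eta\in(0,1/4)$, and $\phi\in C_c^\infty(\Theta)$ with $0\le\phi\le1$.
For $x\in K$, put
\begin{align*}
 D(x)&=\E_x[\psi\mid\psi\ge1-\eta]-\E_x[\psi\mid\psi\le\eta]\ge1-2\eta,\\
 h_0(x,\psi)&=\frac1{D(x)}\Bigl(\frac{\one_{\{\psi\ge1-\eta\}}}{P_x([1-\eta,1])}
 -\frac{\one_{\{\psi\le\eta\}}}{P_x([0,\eta])}\Bigr).
\end{align*}
By \eqref{eq:range}, $|h_0|\le C_0$ for a constant $C_0=C_0(P,K,\eta)$.
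Moreover,
\[
 \int h_0\dd P_x=0,\qquad\int\psi h_0\dd P_x=1,\qquad
 \int(h_0)_+\dd P_x\le\frac1{1-2\eta}.
\]

Fix $\rho\in(0,1)$, and let $J$ be the smallest $d$th power that is at least $N/\rho$.
Set $a=t/\sqrt N$ and $h=a\phi_jh_0$ on $Q_j$.
The perturbed likelihood is $L+a\chi$, where $\chi=\sum_j\omega_j\phi_j$.
Because $s\le d/2$, \eqref{eq:bumps} gives $\|a\chi\|_{C^s}\le Ct/\sqrt\rho$.
We fix $t>0$ so small that all $P^\omega$ lie in the class for large $N$.
Stop the samplers after $\lfloor RN\rfloor$ calls.
Then $I\le2RC_0^2t^2$, so by \eqref{eq:stopped} the distance between the actual and ideal laws tends to zero.

Let $N_j$ be the number of outputs in $Q_j$, and define
\[
 f_j=\sum_{i=1}^N\phi_j(X_i),\qquad
 T=\frac{\langle\omega,f\rangle}{\sqrt N},\qquad
 U=\sum_jN_j(N_j-1),\qquad
 E=\{U\le3\rho N/\cZ\}.
\]
Since $0\le f_j\le N_j$,
\begin{equation}
 \|f\|^2\le N+U,\qquad\sum_j(f_j-1)_+^2\le U.
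 \label{eq:collisions}
\end{equation}

Consider the ideal law.
For large $N$, each cell has probability at most $2/(\cZ J)$.
Given $\omega$, the pair count $U$ thus has mean at most $2\rho N/\cZ$ and variance $O(N^2/J+N^3/J^2)=O(N)$.
Hence $\Prob(E)\to1$.
Next, $T=N^{-1/2}\sum_i\chi(X_i)$, and
\[
 \int\chi\pi^\omega=\frac{\int\chi L+a|K|\int\phi^2}{\cZ^\omega},\qquad
 |\cZ^\omega-\cZ|\le a.
\]
Over uniform $\omega$, the integral $\int\chi L$ has mean zero and variance at most $1/J$.
It follows that $\E T^2=O(1)$ and
\begin{equation}
 \E_{\mathrm{ideal}}[T\one_E]\to\frac{t|K|\int\phi^2}\cZ.
 \label{eq:idealmean}
\end{equation}

Under the actual law, \eqref{eq:collisions} and Lemma~\ref{lem:signs}(a),(b) give $\E[T^2\one_E]=O(1)$.
Also, \eqref{eq:collisions} gives
$\langle m,f\rangle\le\sum_j(m_j)_++\|m\|\sqrt U$.
Since $E\in\mathcal F$, Lemma~\ref{lem:signs}(a)--(c) yields
\begin{equation}
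 \E_{\mathrm{actual}}[T\one_E]\le\frac{Rt}{1-2\eta}+C_0t\sqrt{6R\rho/\cZ}+o(1).
 \label{eq:actualmean}
\end{equation}
The variable $T\one_E$ has bounded second moments under both laws, and their total variation distance tends to zero.
By the Cauchy--Schwarz inequality, the difference between its two means tends to zero as well.
Comparing \eqref{eq:idealmean} with \eqref{eq:actualmean} and dividing by $t$, we obtain
\[
 \frac{|K|\int\phi^2}\cZ\le\frac R{1-2\eta}+C_0\sqrt{6R\rho/\cZ}.
\]
First let $\rho\downarrow0$.
Then let $\eta\downarrow0$, $\int\phi^2\uparrow1$, and $|K|\uparrow1$.
This gives $R\ge\cZ^{-1}$.
\end{proof}

\end{document}
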